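\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Exact robustness conditions for nonlinear PI control of the extended Georgiou-Smith system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the plant $\dot x=f(x)+bu$, with $b$ of unknown sign, measured through an unmodelled lag $\dot y=M(x-y)$ and driven by a nonlinear PI controller with integral weight $\lambda$. Psillakis proved that every Nussbaum gain gives global boundedness and attractivity if the lag is fast and $f$ lies in a sufficiently narrow sector. We give a necessary and sufficient condition on the individual nonlinearity $f$ for this conclusion. Here $f$ is continuous and $O(|x|)$ at the origin, and need not lie in any sector. For $\lambda\le M$ the condition is $xf(x)\le(M-\lambda)x^2$, and for $\lambda>M$ it is an explicit two-point inequality. Sufficiency is left open in one borderline case, in which $\lambda<M$ and $f(x)/x$ oscillates between $M-\lambda$ and $-\infty$ at infinity. We also show that each of the usual gains $z^p\cos(z+\theta)$, $p>1$, regulates all plants in a sector $[\alpha_1,\alpha_2]$ if and only if $\lambda+\alpha_2\le M$.
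\end{abstract}

\section{Introduction}
Most adaptive designs for plants with an unknown control direction rely on an idea of Nussbaum \cite{Nus}. A continuous function $\kappa:[0,\infty)\to\mathbb R$ is called a Nussbaum function (NF) if
\begin{equation}\label{NF}
\limsup_{z\to\infty}\frac1z\int_0^z\kappa(s)ds=+\infty,\qquad
\liminf_{z\to\infty}\frac1z\int_0^z\kappa(s)ds=-\infty .
\end{equation}
The functions $z^p\cos(z+\theta)$ with $p>1$ are the usual examples.

Georgiou and Smith \cite{GS} found that the classical Nussbaum controller for an integrator is destabilized by a fast first-order lag. Ortega, Astolfi and Barabanov \cite{OAB} (see also \cite{AKO}) put a proportional term in the argument of the gain, and indicated by a positive realness argument that this restores robustness for the integrator. Their nonlinear PI law has the form
\begin{equation}\label{PI}
u=\kappa(z)y,\qquad z=\tfrac12y^2+I,\qquad I(t)=\lambda\int_0^ty^2(s)ds,
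\end{equation}
with $\lambda>0$. Psillakis \cite{P1} applied it to the extended Georgiou-Smith system
\begin{equation}\label{plant}
\dot x=f(x)+bu,\qquad \dot y=M(x-y),
\end{equation}
where $b\ne0$ and $M=1/\epsilon>0$. For $\alpha_1\le f(x)/x\le\alpha_2$, Theorem 1 of \cite{P1} gives global boundedness and attractivity with every NF $\kappa$, provided that
\begin{gather}
\epsilon\lambda<1,\qquad \epsilon(\lambda+\alpha_2)<1,\label{old1}\\
\alpha_2-\alpha_1\le\frac{2\lambda}{\sqrt{1-\epsilon\lambda}}\Big[\sqrt{1-\epsilon(\lambda+\alpha_1)}+\sqrt{1-\epsilon(\lambda+\alpha_2)}\Big].\label{old2}
\end{gather}
In the companion paper \cite{P2} the lag is placed at the actuator. There any finite sector with $\epsilon(\lambda+\alpha_2)<1$ is allowed, but the gain must grow faster than exponentially. For linear plants $f(x)=\alpha x$ the two loops coincide, and Corollary 1 of \cite{P2} covers every NF when $\epsilon(\lambda+\alpha)<1$. These are the closest results known to us. They all need a finite sector, and their conditions are only shown to be sufficient.

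This leaves two questions. For which nonlinearities is the conclusion of \cite{P1} true? And does the restriction on $\lambda+\alpha_2$ reflect the behavior of a concrete controller, such as the one with $\kappa(z)=z^2\cos z$?

Theorem \ref{main} answers the first question for all continuous $f$ that are $O(|x|)$ at the origin and all $\lambda,M>0$, apart from the borderline case excluded by Assumption \ref{ass}. In particular, under \eqref{old1} one can discard both \eqref{old2} and the lower bound $\alpha_1$ itself. If a lower bound is available, the single inequality $\epsilon(\lambda+\alpha_2)\le1$ suffices. Theorem \ref{poly} answers the second question. For a linear plant with $\epsilon(\lambda+\alpha)>1$ and a gain $z^p\cos(z+\theta)$ with $p>1$, almost every solution starting in a certain unbounded region is unbounded.

\subsection{Energy balance for the perturbed system}
Throughout, $f:\mathbb R\to\mathbb R$ is continuous and $f(x)=O(|x|)$ as $x\to0$. Uniqueness of solutions is not assumed. We write $a_+=\max\{a,0\}$ and
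\[
\mu:=1-\epsilon\lambda<1,\qquad v:=x-\mu y,\qquad h(x):=(M-\lambda)x-f(x).
\]
Along solutions of \eqref{PI}, \eqref{plant},
\begin{equation}\label{vdyn}
\dot y=Mv-\lambda y,\qquad \dot z=Myv,\qquad \dot v=-h(x)+\big(b\kappa(z)+M-\lambda\big)y .
\end{equation}
It follows that
\begin{equation}\label{energy}
\frac{d}{dt}\Big[\tfrac12v^2+U(z)\Big]=-v\,h(x),\qquad U(z):=-\epsilon b\int_0^z\kappa(s)ds-\mu z .
\end{equation}
Note that $\kappa$ is an NF exactly when $U(z)/z$ has upper limit $+\infty$ and lower limit $-\infty$ as $z\to\infty$.

Up to a constant factor and multiples of $y^2$ and $z$, the bracket in \eqref{energy} is the function $S$ of \cite{P1}. Our task is to decide when the energy $-\int vh(x)dt$ supplied by the plant can grow faster than linearly in $z$.

\section{Extended Georgiou-Smith system with general nonlinearity}
We first name the conclusion of Theorem 1 of \cite{P1}.

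\begin{definition}
The triple $(f,\lambda,M)$ is \emph{robust} if, for every $b\neq0$ and every NF $\kappa$, each maximal solution of \eqref{PI}, \eqref{plant} exists on $[0,\infty)$, the signals $x,y,z,u$ are bounded, and $x(t),y(t)\to0$.
\end{definition}

For $y\ne0$ and $r<1<s$ put
\[
\varphi_y(r):=(r-\mu)\frac{h(ry)}{y},\qquad
D_y(r,s):=\frac{(s-1)\varphi_y(r)+(1-r)\varphi_y(s)}{s-r},
\]
where the first formula is used for all real $r$. Thus $vh(x)=y^2\varphi_y(x/y)$, and $D_y(r,s)$ is the average of $\varphi_y$ under the probability distribution on $\{r,s\}$ with mean $1$. Our two conditions are
\begin{description}
\item[(C1)] $xf(x)\le(M-\lambda)x^2$ for all $x\in\mathbb R$, that is, $xh(x)\ge0$;
\item[(C2)] $\inf\{D_y(r,s):\ y\ne0,\ \mu\le r<1<s\}>-\infty$.
\end{description}
The next assumption is used only for sufficiency, and only when $\lambda<M$.

\begin{assumption}\label{ass}
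At neither of the two ends $x\to+\infty$, $x\to-\infty$ do we have both $\limsup f(x)/x=M-\lambda$ and $\liminf f(x)/x=-\infty$.
\end{assumption}

It holds if $\sup_{x\neq0}f(x)/x<M-\lambda$, if $f$ lies in a finite sector, or if $f(x)/x$ has a finite or infinite limit at each end.

\begin{theorem}\label{main}
Let $f$ be continuous with $f(x)=O(|x|)$ as $x\to0$, and let $\lambda,M>0$.
\begin{description}
\item[(a)] Let $\lambda=M$, or let $\lambda<M$ and Assumption \ref{ass} hold. Then $(f,\lambda,M)$ is robust if and only if {\rm(C1)} holds.
\item[(b)] Let $\lambda>M$. Then $(f,\lambda,M)$ is robust if and only if {\rm(C2)} holds.
\item[(c)] For all $\lambda,M$, condition {\rm(C2)} implies {\rm(C1)}. If either fails, then for each $b\ne0$ there are an NF $\kappa$ and a solution on $[0,\infty)$ along which $x$ and $z$ are unbounded. If $f$ is locally Lipschitz or $C^\infty$, so is this $\kappa$.
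\end{description}
\end{theorem}

\begin{proof}
Steps 1--4 prove sufficiency in (a) and (b). Steps 1 and 5 prove (c), which contains necessity.

\medskip\noindent\emph{Step 1: {\rm(C2)} implies {\rm(C1)}.}
For $x\ne0$ and $s>1$ we have $D_{x/s}(\mu,s)=(1-\mu)s\,h(x)/x$. If $xh(x)<0$, this tends to $-\infty$ as $s\to\infty$. Note also that for $\lambda=M$ condition (C1) gives $\varphi_y\ge0$, and hence (C2).

\medskip\noindent\emph{Step 2: reduction to an energy bound.}
Let $\kappa$ be an NF. Suppose that on its whole interval of existence a maximal solution satisfies
\begin{equation}\label{bound}
\tfrac12v^2+U(z)\le c_1+c_2z
\end{equation}
for some constants $c_1,c_2$. We conclude as in \cite{P1}. Choose $Z>z(0)$ with $U(Z)>c_1+c_2Z$. By \eqref{bound}, $z$ never reaches $Z$. Then $y$ and $u$ are bounded by \eqref{PI}, and $v$ and $x$ are bounded by \eqref{bound}. So the solution is global, $y\in\mathcal L_2$, and $\dot x,\dot y,\ddot y$ are bounded. Barbalat's lemma gives first $y\to0$ and then $\dot y\to0$. Hence $x=y+\epsilon\dot y\to0$.

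\medskip\noindent\emph{Step 3: the bound \eqref{bound} for $\lambda\ge M$ under {\rm(C2)}.}
Here $\mu\le0$. Choose $C\ge0$ such that the infimum in (C2) is at least $-C$, and put $\psi_y=\varphi_y+C$. Then
\begin{equation}\label{slopes}
\frac{-\psi_y(r)}{1-r}\le\frac{\psi_y(s)}{s-1}\qquad(\mu\le r<1<s).
\end{equation}
By (C1), $\psi_y\ge0$ outside $[\mu,0]$. Define
\[
q(y):=\max_{\mu\le r\le0}\frac{(-\psi_y(r))_+}{1-r}\ge0\qquad(y\ne0).
\]
We have $\psi_y(r)\ge q(y)(r-1)$ for every real $r$. For $r\in[\mu,0]$ this follows from the definition of $q$. For the other $r\le1$ the left side is nonnegative and the right side is nonpositive. For $r>1$ it follows from \eqref{slopes} and $\psi_y(r)\geq0$. Taking $r=x/y$ and multiplying by $y^2$ gives
\begin{equation}\label{popov}
-vh(x)+q(y)y(x-y)\le Cy^2 .
\end{equation}
The function $q$ is continuous for $y\neq0$ and bounded near $0$. So $q(y)y$ extends continuously by $0$ at $y=0$, and \eqref{popov} holds there too by (C1). The Popov-type term $P(y):=\epsilon\int_0^yq(s)s\,ds$ is therefore $C^1$ and nonnegative. By \eqref{energy} and \eqref{popov},
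\[
\frac{d}{dt}\Big[\tfrac12v^2+P(y)+U(z)\Big]\le Cy^2 .
\]
Since $\lambda\int_0^ty^2=I\le z$, integration gives \eqref{bound}.

\medskip\noindent\emph{Step 4: the bound \eqref{bound} for $\lambda<M$ under {\rm(C1)} and Assumption \ref{ass}.}
Here $0<\mu<1$. The plant supplies energy only when $x$ lies between $0$ and $\mu y$. We have no bound on this supply, but at such times $z$ decreases and so, as a rule, returns to values it has taken before. We build a function that exploits this.

Let $\sigma=\pm1$. If $h(x)/x$ is bounded on $\sigma x>0$, put $R_\sigma=\infty$. Otherwise (C1) and Assumption \ref{ass} give $\liminf_{\sigma x\to\infty}h(x)/x>0$, and we take $R_\sigma>0$ finite and large. Then there are $\gamma,\Lambda>0$ such that, for both signs,
\[
0\le \frac{h(x)}x\le\Lambda\quad(0<\sigma x<R_\sigma),\qquad \frac{h(x)}x\ge\gamma\quad(\sigma x\ge R_\sigma).
\]
From now on $\sigma=\operatorname{sgn}y$. Put $m(y):=(\mu|y|-R_\sigma)_+$, with $m(0)=0$. This is a Lipschitz function and $m(y)\le|y|$. Where $m(y)=0$ set $V:=v^2/2$. Where $m=m(y)>0$ set
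\[
V:=\begin{cases}
(v^2+m^2)/2,&\sigma v\ge0,\\
m^2/2,&-m\le\sigma v<0,\\
v^2/2,&\sigma v<-m.
\end{cases}
\]
The function $V$ is continuous and
\begin{equation}\label{Vb}
\tfrac12\max\{v^2,m^2\}\le V\le\tfrac12(v^2+m^2).
\end{equation}
The middle case is the set $\mathcal B:=\{(x,y):y\neq0,\ R_\sigma\le\sigma x<\mu|y|\}$. Along a solution define
\[
W:=V+U(z)-CI,\qquad C:=\lambda^{-1}\max\{\Lambda,M^2/(4\gamma)\}.
\]

We first show that \emph{$\dot W$ exists and is nonpositive whenever $(x,y)\notin\mathcal B$}.

Suppose that $m(y)=0$ or $\sigma v<-m(y)$ at a time $t$. Then $\dot V=v\dot v$ at that time. (When $m(y(t))=0$, this holds because $V-v^2/2=O(|s-t|^2)$ at nearby times $s$, by \eqref{Vb}.) The quantity $-vh(x)$ can be positive only if $0<\sigma x<\mu|y|$. Outside $\mathcal B$ this forces $\sigma x<R_\sigma$, and so $-vh(x)\le\Lambda y^2$. Thus $\dot W\le0$ by \eqref{energy}.

In the remaining case $m>0$ and $\sigma v\ge0$. Near such a point $V=(m^2+(\sigma v)_+^2)/2$. So $\dot V=v\dot v+m\dot m$, and
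\[
m\dot m=m\mu(M|v|-\lambda|y|)\le M|y||v| .
\]
Also $\sigma x=|v|+\mu|y|\ge\max\{|v|,R_\sigma\}$, so $vh(x)\ge\gamma v^2$. Therefore
\[
\dot W\le-\gamma v^2+M|y||v|-C\lambda y^2\le0 .
\]

Next we show that at all times
\begin{equation}\label{Wb}
W(t)\le W_*:=V|_{t=0}+z(0)+\max_{[0,z(0)]}U .
\end{equation}
This holds at $t=0$. If it fails later, then for some $\eta>0$ the function $W(t)-\eta t$ reaches a level above $W_*$. Let $t>0$ be the first time it reaches that level. Then
\begin{equation}\label{record}
W(t)>W_*,\qquad W(t)-W(s)>\eta(t-s)\quad(0\le s<t).
\end{equation}
This is incompatible with $\dot W(t)\le0$, so the state is in $\mathcal B$ at time $t$. Hence $y(t)\ne0$, $\dot z(t)<0$ and $V(t)=m(y(t))^2/2$. Let $t_0$ be the last zero of $y$ before $t$, or $t_0=0$ if there is none.

If $z(t_0)>z(t)$, then $y(t_0)\ne0$, since otherwise $z(t_0)=I(t_0)\le z(t)$. So $t_0=0$, and $V(t)\le y^2(t)/2\le z(t)<z(0)$. This gives $W(t)\le W_*$, contrary to \eqref{record}.

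If $z(t_0)\le z(t)$, then because $\dot z(t)<0$ there is $s\in[t_0,t)$ with $z(s)=z(t)$. Since $I(s)\le I(t)$, we have $|y(s)|\ge|y(t)|>0$. By the choice of $t_0$, the numbers $y(s)$ and $y(t)$ have the same sign. Thus \eqref{Vb} gives
\[
V(s)\ge\tfrac12m(y(s))^2\ge\tfrac12m(y(t))^2=V(t).
\]
So $W(s)\ge W(t)$, again contrary to \eqref{record}.

This proves \eqref{Wb}. Since $V\ge v^2/2$ and $I\le z$, the bound \eqref{bound} follows.

\medskip\noindent\emph{Step 5: a destabilizing NF when {\rm(C2)} fails.}
There are $y_n\ne0$ and $\mu\le r_n<1<s_n$ with $D_{y_n}(r_n,s_n)<-n$. By continuity we may take $r_n>\mu$. The substitution $(x,y,f)\mapsto(-x,-y,-f(-\,\cdot))$ preserves the form of the loop. So, passing to a subsequence, we may assume that all $y_n>0$.

We prescribe a trajectory and then read off the gain. For a $C^\infty$ function $\rho:[0,\infty)\to(\mu,\infty)$ define
\[
y(t)=\exp\Big(M\int_0^t(\rho-1)\Big),\qquad x=\rho y,
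\]
and define $z$ by \eqref{PI}. Then $\dot y=M(x-y)$ and $\dot z=M(\rho-\mu)y^2>0$. Put
\[
J(t):=-\int_0^tvh(x)=-\int_0^ty^2\varphi_y(\rho),\qquad Q:=\frac{J-v^2/2}{z}.
\]
We construct $\rho$ in stages $n=1,2,\dots$, each made of three pieces. Every piece has $\rho=1$ near its endpoints, so the pieces join smoothly. Within a piece, time is counted from its start.

\emph{First piece.} Bring $y$ from its present value to $y_n$. This only prescribes $\int(\rho-1)$. Since $\mu<1$, it can be done with $\rho>\mu$ on a long enough interval, which we take of length at least $1$.

\emph{Second piece.} There is a $C^\infty$ function $\varrho:\mathbb R\to[r_n,s_n]$ with period $1$ and mean $1$, equal to $1$ near the integers, such that $\int_0^1\varphi_{y_n}(\varrho)<-n$. To obtain it, take a periodic step function equal to $1$ on a short interval around each integer, and equal to $r_n$ and $s_n$ on the rest of the period in the proportion $(s_n-1):(1-r_n)$. Then mollify it with a narrow kernel.

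Set $\rho(t)=\varrho(t/\tau)$. Then $y$ has period $\tau$ and tends uniformly to $y_n$ as $\tau\to0$. The increments over one period satisfy $\Delta z=\lambda\int_0^\tau y^2$ and
\[
\lim_{\tau\to0}\frac{\Delta J}{\Delta z}=-\frac1\lambda\int_0^1\varphi_{y_n}(\varrho)>\frac n\lambda .
\]
Fix $\tau$ with $\Delta J/\Delta z>n/\lambda$. At the end of each period $v=(1-\mu)y_n$. Hence after enough periods we have $z\ge n$ and $Q\ge n/\lambda$, and we end the piece there.

\emph{Third piece.} Set $\rho(t)=1+A\chi(t/\tau')$ on $[0,\tau']$, where $\chi\ge0$ is smooth with support in $(0,1)$ and $\chi(1/2)=1$. For fixed $A>0$, the changes in $y,z,J$ during the piece tend to $0$ with $\tau'$, while at the midpoint $v\to(1+A-\mu)y_n$. Choose $A$ large and then $\tau'$ small, so that $Q\le-n$ and $x\ge n$ at the midpoint.

The resulting $z$ is a $C^\infty$ diffeomorphism of $[0,\infty)$ onto $[1/2,\infty)$. Define
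\[
\kappa(z(t)):=\frac{\dot x(t)-f(x(t))}{b\,y(t)} .
\]
This function is constant near $z=1/2$, and we extend it by that constant to $[0,1/2]$. It is continuous, and it is locally Lipschitz or $C^\infty$ when $f$ is. By construction $(x,y)$ solves \eqref{PI}, \eqref{plant} with this gain, and $x,z$ are unbounded. By \eqref{energy}, $U(z)=J-v^2/2+\mathrm{const}$ along the solution, so $U(z(t))/z(t)-Q(t)\to0$. As $Q$ has upper limit $+\infty$ and lower limit $-\infty$, $\kappa$ is an NF.
\end{proof}

\begin{corollary}[Finite sectors]\label{sector}
Let $f$ be continuous and let $f(x)/x$ be bounded. For all $\lambda,M>0$, the triple $(f,\lambda,M)$ is robust if and only if
\[
\epsilon\Big(\lambda+\sup_{x\ne0}\frac{f(x)}x\Big)\le1 .
\]
\end{corollary}
\begin{proof}
The inequality is (C1), so it is necessary. Suppose it holds. Then $0\le h(x)/x\le\Lambda$ for some $\Lambda$. Since $r(r-\mu)\ge-\mu^2/4$, we get $\varphi_y\ge-\Lambda\mu^2/4$, which gives (C2). Assumption \ref{ass} also holds, so Theorem \ref{main} applies.
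\end{proof}

\begin{corollary}[One-sided sectors]\label{half}
Fix $\alpha_2\in\mathbb R$ and consider all $f$ as in Theorem \ref{main} with $xf(x)\le\alpha_2x^2$. If $\epsilon\lambda\le1$ and $\epsilon(\lambda+\alpha_2)<1$, then $(f,\lambda,M)$ is robust for all of them. If $\epsilon\lambda>1$ or $\epsilon(\lambda+\alpha_2)>1$, it fails to be robust for at least one.
\end{corollary}
\begin{proof}
The first claim follows from Theorem \ref{main}(a). If $\epsilon(\lambda+\alpha_2)>1$, then $f(x)=\alpha_2x$ violates (C1). If $\epsilon\lambda>1$, take $f(x)=\alpha_2x-\min\{x,0\}^3$. As $y\to+\infty$, $\varphi_y(\mu/2)=-\mu^4y^2/16+O(1)$ and $\varphi_y(2)=O(1)$. So (C2) fails.
\end{proof}

\begin{remark}
Up to the equality cases, \eqref{old1} is thus the exact condition for a sector that is unbounded below. The width condition \eqref{old2} is never needed.
\end{remark}

\begin{remark}
If $x/y$ switches rapidly between $r$ and $s$ with mean $1$, then $y$ stays almost constant and the plant supplies about $-D_y(r,s)/\lambda$ units of energy per unit of $z$. Condition (C2) bounds this rate. Steps 3 and 5 follow an alternative familiar from dissipativity theory \cite{Wil}: either a storage function exists, or energy can be extracted along cycles.
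\end{remark}

\section{Extended Georgiou-Smith system with the usual gains}
The gain in Theorem \ref{main}(c) is tailored to the plant, so a particular NF might have a larger margin. We show that on sector classes the usual gains do not. We need the following consequence of the center-stable manifold theorem \cite[Theorem 2]{Lee}. \emph{Let $\Phi:\mathbb R^n\to\mathbb R^n$ be $C^1$ with $\det D\Phi\ne0$ everywhere. Then the points whose iterates converge to a fixed point at which $D\Phi$ has an eigenvalue of modulus greater than $1$ form a Lebesgue null set.}

\begin{theorem}\label{poly}
Let $f(x)=\alpha x$, $b\ne0$ and $\kappa(z)=z^p\cos(z+\theta)$, with $p>1$ and $\theta\in\mathbb R$. If $\epsilon(\lambda+\alpha)>1$, there is $K_0>0$ such that, for almost every initial state with
\begin{equation}\label{region}
|x(0)|\ge K_0\big(1+|y(0)|^p\big),
\end{equation}
both $x$ and $z$ are unbounded along the maximal solution of \eqref{PI}, \eqref{plant}.
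\end{theorem}

\begin{proof}
Put $\delta:=\alpha+\lambda-M>0$ and $w:=Mv$. Then $h(x)=-\delta x$, and \eqref{vdyn} becomes
\begin{equation}\label{lin}
\dot y=w-\lambda y,\qquad \dot w=\delta w-G'(z)y,\qquad \dot z=yw,
\end{equation}
where $G(0)=0$ and
\[
G'(z)=-M\big(b\kappa(z)+\delta\mu+M-\lambda\big)=Bz^p\cos(z+\phi)+c_0 .
\]
Here $B=M|b|$, and $\phi,c_0$ are constants. Let $p':=\max\{p-1,1\}<p$. Integration by parts and differentiation give, as $z\to\infty$,
\begin{equation}\label{Gas}
\begin{aligned}
G(z)&=Bz^p\sin(z+\phi)+O(z^{p'}),\\
G''(z)&=-Bz^p\sin(z+\phi)+O(z^{p-1}).
\end{aligned}
\end{equation}
The energy $E:=w^2/2+G(z)$ satisfies $\dot E=\delta w^2\ge0$. We shall show that a solution starting in \eqref{region} can have bounded $z$ only by converging to an unstable equilibrium.

\medskip\noindent\emph{Step 1: convergence or unboundedness.}
Suppose $z$ is bounded. Then $y$ and $G'(z)y$ are bounded, so the solution is global. If $\delta|w|$ ever exceeded $\sup|G'(z)y|$, then $w$ would tend to $\pm\infty$, and so would $y$. Hence $w$ is bounded. As in Step 2 of the previous proof, $y,w\to0$. So $z$ and $I$ tend to a common limit $L$, and
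\begin{equation}\label{EG}
G(z(t))\le E(t)\le G(L)\qquad(t\ge0).
\end{equation}

Suppose instead that $z$ is unbounded. Then $w^2/2\ge E(0)-G(z)$ is unbounded by \eqref{Gas}. So $x$ is unbounded, because a bounded $x$ would make $y$ and $w$ bounded.

\medskip\noindent\emph{Step 2: there is $L_0$, independent of the solution, such that $G'(L)<\lambda\delta$ for every convergent solution with $L\ge\max\{L_0,z(0)+2\pi\}$.}

Suppose that $L\ge z(0)+2\pi$ and $G'(L)\ge\lambda\delta$. We derive a contradiction for large $L$ by estimating $\int w^2$ in two ways. All constants below depend only on $\alpha,b,\lambda,M,p,\theta$.

First, $z(t)<L$ for all $t$. Indeed, if $z=L$ at some time, then $E$ is constant from that time on by \eqref{EG}. So $w=0$ and $z=L$ from then on, and \eqref{lin} gives $y=0$. The solution would thus reach an equilibrium in finite time, contrary to uniqueness.

Let $t_1$ be a time with $z(t_1)=L-2\pi$. By \eqref{Gas} and \eqref{EG},
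\begin{equation}\label{upper}
\delta\int_{t_1}^\infty w^2dt=G(L)-E(t_1)\le G(L)-G(L-2\pi)=O(L^{p'}).
\end{equation}

For the lower estimate put $\omega:=L^{p/2}$. By \eqref{EG}, $G\le G(L)$ on $[L-2\pi,L]$. This interval contains a point $s$ with $\sin(s+\phi)=1$. So \eqref{Gas} gives $\sin(L+\phi)\ge1-O(L^{p'-p})$. Since $\cos1>1/2$, for large $L$ we have $\sin(s+\phi)\ge1/2$ on $[L-1,L]$. Hence $G''\le-c\omega^2$ there, with $c:=B/4$. The function $g(d):=G'(L-d)$ is therefore increasing on $[0,1]$, and
\begin{equation}\label{g}
g(d)\ge\lambda\delta+c\omega^2d .
\end{equation}

Consider the time interval $T:=\{t:L-1\le I(t)\le L-1/2\}$. It lies after $t_1$, because $I(t_1)\le L-2\pi$. On $T$ we have $d:=L-z\in(0,1]$ and $y^2=2(z-I)\le2$. So $T$ has length at least $1/(4\lambda)$. Moreover $y^2\ge1/2$ at the points of $T$ where $d\le1/4$. The identity $w^2/2=\int_0^dg-(G(L)-E)$, together with \eqref{upper} and \eqref{g}, gives on $T$
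\begin{equation}\label{wb}
c\omega^2d^2-O(L^{p'})\le w^2\le2d\,g(d)\le\frac{2g(d)^2}{c\omega^2}.
\end{equation}
Since $L^{p'}=o(\omega^2)$, there is $c_1>0$ such that, for large $L$, $|w|\ge c_1\omega$ at the points of $T$ where $d\ge1/8$.

We next show that $d$ cannot stay small for long. Take a closed subinterval of $T$ on which $d\le1/4$. On it $y$ has constant sign and $1/\sqrt2\le|y|\le\sqrt2$. In the time variable $\tau=\int|y|dt$, \eqref{lin} and \eqref{wb} give, for large $L$,
\[
d_{\tau\tau}=g(d)-\delta w/y\ge g(d)/2 .
\]
Thus $\xi:=\lambda\delta+c\omega^2d$ satisfies $\xi_{\tau\tau}\ge k^2\xi$ with $k:=\omega\sqrt{c/2}$. Write the subinterval as $[\tau_0-\ell,\tau_0+\ell]$. The function $s\mapsto\xi(\tau_0+s)+\xi(\tau_0-s)$ satisfies the same differential inequality and has zero derivative at $s=0$. Therefore
\[
2\lambda\delta\cosh(k\ell)\le\xi(\tau_0+\ell)+\xi(\tau_0-\ell)\le2(\lambda\delta+c\omega^2),
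\]
and $\ell=O(\omega^{-1}\log\omega)$. Consequently there is a constant $K$ such that every closed subinterval of $T$ of length $\Delta:=K\omega^{-1}\log\omega$, in the original time, contains a point with $d>1/4$.

On such a subinterval there are two possibilities. If $d\ge1/8$ throughout, then $\int w^2dt\ge c_1^2\omega^2\Delta$. Otherwise $d$ crosses $[1/8,1/4]$. Since $|\dot d|\le\sqrt2|w|$, the crossing alone gives $\int w^2dt\ge c_1\omega/(8\sqrt2)$. In both cases the integral is at least a positive constant times $\omega$. The interval $T$ contains $\lfloor1/(4\lambda\Delta)\rfloor$ nonoverlapping subintervals of length $\Delta$. Hence, for some $c_2>0$,
\[
\int_Tw^2dt\ge c_2\frac{L^p}{\log L}.
\]
For large $L$ this contradicts \eqref{upper}, since $p'<p$.

\medskip\noindent\emph{Step 3: the remaining limits attract a null set.}
Extend $\kappa$ by $0$ to $z<0$. Since $p>1$, the loop is a $C^1$ vector field $F$ in the coordinates $(y,w,I)\in\mathbb R^3$, with $\dot I=\lambda y^2$. At the equilibrium $(0,0,L)$ its Jacobian is block diagonal, with $(y,w)$ block
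\[
\begin{bmatrix}-\lambda&1\\-G'(L)&\delta\end{bmatrix}.
\]
If $G'(L)<\lambda\delta$, this block has negative determinant and hence a positive eigenvalue. Let $\mathcal N$ be the set of points whose orbits converge to an equilibrium of this kind. The field $F/(1+|F|^2)$ has a complete $C^1$ flow $\Phi_t$, with the same orbits as $F$ and the same linearizations at equilibria. The quoted result, applied to $\Phi_1$, shows that $\mathcal N$ is null.

Our initial states lie in the plane $I=0$, to which the flow is transverse where $y\ne0$. So $(y,w,t)\mapsto\Phi_t(y,w,0)$ is a local $C^1$ diffeomorphism on $\{y\ne0\}$, and the preimage of $\mathcal N$ under it is null. As $\mathcal N$ is invariant, this preimage is $\mathcal N_0\times\mathbb R$, where $\mathcal N_0:=\{(y,w):y\ne0,\ (y,w,0)\in\mathcal N\}$. Hence $\mathcal N_0$ is null in the plane.

\medskip\noindent\emph{Step 4: conclusion.}
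We have $|G(s)|\le\mathrm{const}\cdot(1+s^p)$, $z(0)=y(0)^2/2$ and $w(0)=M(x(0)-\mu y(0))$. So for $K_0$ large, \eqref{region} implies
\[
E(0)>\max\big\{G(s):0\le s\le\max\{L_0,z(0)+2\pi\}\big\}.
\]
If $z$ is bounded along such a solution, then \eqref{EG} forces $L>\max\{L_0,z(0)+2\pi\}$. By Steps 2 and 3, the initial state lies in the null set $\mathcal N_0\cup\{y=0\}$. For all other initial states in \eqref{region}, $z$ is unbounded, and so is $x$ by Step 1.
\end{proof}

\begin{corollary}\label{margin}
Fix $b\ne0$, $\alpha_1\le\alpha_2$ and $\kappa(z)=z^p\cos(z+\theta)$ with $p>1$. The loop \eqref{PI}, \eqref{plant} is globally bounded and attractive for every continuous $f$ with $\alpha_1\le f(x)/x\le\alpha_2$ if and only if $\epsilon(\lambda+\alpha_2)\le1$.
\end{corollary}
\begin{proof}
Sufficiency follows from Corollary \ref{sector}. For necessity apply Theorem \ref{poly} to $f(x)=\alpha_2x$.
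\end{proof}

\section{Examples}
Consider first the two unstable plants simulated in \cite{P1}, both with $\lambda=2.5$. For $f(x)=x$ and $\kappa(z)=z^2\cos z$, Corollary \ref{margin} shows that the loop is globally bounded and attractive exactly when $\epsilon\le2/7$. For $f(x)=3(1+\sin^2x)x$, Corollary \ref{sector} shows that robustness holds exactly when $\epsilon\le2/17$.

The function $f(x)=x-xe^{x^2}\sin^2x$ lies in no finite sector, so the results of \cite{P1} do not apply to it. By Corollary \ref{half}, every NF regulates this plant when $\epsilon(\lambda+1)<1$. Thus the gain need not grow as fast as the nonlinearity.

Finally, let $f(x)=\alpha x-\beta x^3$ with $\beta>0$. We claim that $(f,\lambda,M)$ is robust if and only if
\begin{equation}\label{nine}
\epsilon(\lambda+\alpha)\le1\qquad\text{and}\qquad\epsilon\lambda\le9 .
\end{equation}
The first inequality is (C1), and Assumption \ref{ass} holds. This settles the case $\epsilon\lambda\le1$. It remains to check (C2) when $\nu:=\epsilon\lambda-1>0$ and $a:=M-\lambda-\alpha\ge0$. Here
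\[
\varphi_y(r)=ar(r+\nu)+\beta y^2r^3(r+\nu),
\]
and
\[
r^3(r+\nu)=\Big(r^2+\frac{\nu r}2-\frac{\nu^2}8\Big)^2+\frac{\nu^3}{64}(8r-\nu).
\]
Averaging over a distribution with mean $1$ gives
\[
D_y(r,s)\ge-\frac{a\nu^2}4+\frac{\beta\nu^3(8-\nu)}{64}y^2 .
\]
So (C2) holds for $\nu\le8$. For $\nu>8$, take the zeros of the squared term, $r=-\nu(1+\sqrt3)/4$ and $s=\nu(\sqrt3-1)/4$. They satisfy $-\nu\le r<1<s$, and
\[
D_y(r,s)=\frac{\beta\nu^3(8-\nu)}{64}y^2+O(1)\to-\infty\qquad(y\to\infty).
\]
So (C2) fails, and \eqref{nine} is proved.

\section{Conclusions}
We have characterized the nonlinearities for which every Nussbaum gain makes the nonlinear PI loop with a first-order sensor lag globally bounded and attractive. The one undecided case is $\lambda<M$ with (C1) true and Assumption \ref{ass} false. For given $f$ and $\lambda$ it can occur only at the single value $M=\lambda+\sup_{x\ne0}f(x)/x$. On a finite sector the exact margin is $\epsilon(\lambda+\alpha_2)\le1$, both for the class of all Nussbaum gains and for each individual gain $z^p\cos(z+\theta)$ with $p>1$.

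\end{document}
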